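\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\const}{\mathrm{const}}

\begin{document}
\begin{frontmatter}

\title{Does an Order Prior Remove the Local Minima of Self-paced Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Self-paced learning (SPL) can use the knowledge that one sample is easier than another by ordering their weights. Meng, Zhao and Jiang suggested that such priors help SPL avoid poor local minima. We ask how many local minima a prior leaves, and answer the question for least squares regression with $n$ samples and $d$ parameters. Under the hard regularizer, dimension two is critical. For $d\le2$, every data set and order prior give $O(n^{2d+1})$ strict local minima on average over the age parameter. For $d\ge3$ there can be $2^{\Omega(n^{1/8})}$ at every age in an exponentially long range, against $O(n^d)$ without a prior. At a fixed age, all piecewise smooth regularizers obey a dichotomy: either the objective is convex under every order prior, or some prior creates $2^{\Omega(\sqrt n)}$ local minima with one parameter. With a ridge term, this can happen even when the prior is correct and the original objective has a single local minimum. Exact minimization under the hard regularizer is NP-hard for $d=1$, yet takes polynomial time at most ages in every fixed dimension.
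\end{abstract}

\end{frontmatter}

\section{Introduction}

\emph{Self-paced learning} (SPL)~\cite{Kumar} fits a model together with a weight for each sample, and admits harder samples as an age parameter grows. Meng, Zhao and Jiang~\cite{Meng} showed that its alternating optimization strategy (AOS) minimizes a latent objective built from a robust non-convex loss. They also argued that SPL has an advantage over direct minimization of this loss. Knowledge about the losses, such as a partial order of easiness, can be imposed on the weights, and should steer the iteration away from unreasonable local minima.

However, a constraint on the weights changes the latent objective itself. It may remove some local minima and create others, and the outcome changes with the age. To our knowledge, the number of local minima under a prior has not been studied. We study it for linear least squares regression with $n$ samples and a fixed number $d$ of parameters. Without a prior, the hard regularizer gives $O(n^d)$ strict local minima. Our results are as follows.

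First, we find a critical dimension for the hard regularizer. If $d\le2$, the number of local minima averaged over the age is polynomial, with no assumption on the data or the prior. If $d\ge3$, a single data set and prior can have $2^{\Omega(n^{1/8})}$ local minima at every age in an exponentially long range. This is our main result.

Second, we classify the piecewise smooth regularizers at a fixed age. If the latent loss is convex in the residual, then every order prior preserves convexity. Otherwise, some order prior gives $2^{\Omega(\sqrt n)}$ local minima already for $d=1$. All five regularizers discussed in~\cite{Meng} are of the second kind.

Third, we show that even a correct prior can turn a landscape with one local minimum into one with $2^{\Omega(\sqrt n)}$. We also prove that an order prior makes exact minimization NP-hard, and that in fixed dimension this hardness is confined to a small set of ages.

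The paper is arranged as follows. Section 2 reviews related work. Section 3 states and explains the theorems. Section 4 shows that the group-partial-order prior of~\cite{Meng} is free of these effects, and Section 5 concludes. The theorems are proved in the appendices.

\section{Related Work}

\textbf{SPL and Loss Priors.}
Constraints on the SPL weights were introduced in self-paced curriculum learning~\cite{SPCL} and interpreted as loss priors in~\cite{Meng}. The closest work to ours is that of Liu et al.~\cite{Liu}, who express the constrained latent objective as a sup-convolution and study partial order and group curriculums. For SPL without a prior, Ma et al.~\cite{Ma} prove convergence to critical points, and Qu et al.~\cite{GAGA} track a partial optimum as the age varies. These works describe the objective or one solution path, and do not count local minima.

\textbf{Parametric Closures and Cuts.}
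Under the hard regularizer, the weight update is a minimum closure problem, solvable by a minimum cut~\cite{Picard}. Eppstein~\cite{Eppstein} bounds the number of optimal closures for several classes of orders when the costs depend linearly on one parameter. Carstensen~\cite{Carstensen} showed that a parametric minimum cut can have exponentially many breakpoints, and our Lemma~\ref{lem:digit} is in the spirit of her construction. Breakpoints, however, are concave kinks, and need not separate local minima. Nor do they address a varying age or a smooth regularizer. NP-hardness with one concave direction is known over general polytopes~\cite{PV}.

\textbf{Smoothed Analysis.}
Random perturbation of the costs often removes exponential behavior~\cite{BV,KN}. These results perturb many coefficients independently. Here the data are arbitrary, and we average over a single number, the age.

\textbf{Isotonic Regression and Half-quadratic Optimization.}
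Lemma~\ref{lem:iso} is an instance of the isotonic duality of Barlow and Brunk~\cite{BB}. The convex half of Theorem~\ref{thm:reg} changes the auxiliary variables, an idea known in half-quadratic optimization~\cite{Idier}. Our contribution there is the converse.

\section{Local Minima under an Order Prior}

\subsection{Definitions and the Latent Objective}

Sample $i$ is a pair $(x_i,y_i)\in\R^d\times\R$ with loss $\ell_i(w)=(y_i-x_i^Tw)^2$. Let $f(v,\lambda)$ be an SP-regularizer in the sense of~\cite{Meng}, with age $\lambda$, and put
\[
F_\lambda(\ell)=\min_{v\in[0,1]}\ v\ell+f(v,\lambda).
\]
We use the following properties. The function $f(\cdot,\lambda)$ is convex and lower semicontinuous, and the minimizer $v^*(\ell,\lambda)$ is non-increasing in $\ell$ and tends to $1$ as $\ell\to0$. Up to a constant, $F_\lambda$ is the latent loss $\int_0^\ell v^*(l,\lambda)\,dl$ of~\cite{Meng}.

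\begin{definition}[Order prior]
An order prior is a partial order $\prec$ on the samples, where $i\prec j$ means that $i$ is easier than $j$. Its latent objective is
\[
G_\lambda(w)=\min\Big\{\sum_{i=1}^n\big(v_i\ell_i(w)+f(v_i,\lambda)\big):\ v\in[0,1]^n,\ v_i\ge v_j\text{ if }i\prec j\Big\}.
\]
The prior is \emph{correct} at $w$ if $\ell_i(w)<\ell_j(w)$ whenever $i\prec j$.
\end{definition}

Flat regions contain infinitely many local minima, so we count only minima that are separated from one another.

\begin{definition}[Well]
A well of $G_\lambda$ is a bounded open set $U$ with $\min_{\overline U}G_\lambda<\min_{\partial U}G_\lambda$. We write $\N(\lambda)$ for the largest number of pairwise disjoint wells.
\end{definition}

Each well contains a local minimum, and each strict local minimum lies in arbitrarily small wells. A well survives every sufficiently small uniform perturbation of the function.

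Let $\Pi$ be the Euclidean projection onto the cone $\mathcal K=\{u\in\R^n:u_i\le u_j\text{ if }i\prec j\}$.

\begin{lemma}\label{lem:iso}
$G_\lambda(w)=\sum_iF_\lambda(u_i)$, where $u=\Pi\ell(w)$.
\end{lemma}

Indeed, a feasible $v$ has $-v\in\mathcal K$, so $\langle v,\ell\rangle\ge\langle v,u\rangle$, which gives ``$\ge$''. On each level set of $u$, the value of $u$ is the mean of $\ell$. Hence the feasible choice $v_i=v^*(u_i,\lambda)$ gives equality.

The hard regularizer $f=-\lambda v$ has a second description. An \emph{ideal} is a set $I$ of samples such that $i\prec j\in I$ implies $i\in I$. Every feasible $v$ is an average of indicator vectors of ideals, so
\begin{equation}\label{eq:hard}
G_\lambda(w)=\min_{I\text{ ideal}}\big(E_I(w)-\lambda|I|\big),\qquad E_I(w)=\sum_{i\in I}\ell_i(w).
\end{equation}
Suppose that $w$ minimizes $G_\lambda$ over a well, and that $I$ is any ideal optimal at $w$. The convex quadratic $E_I-\lambda|I|$ lies above $G_\lambda$ and touches it at $w$. Hence $w$ is its unique minimizer, which we denote by $w_I$. It follows that, for the hard regularizer, $\N(\lambda)$ is exactly the number of strict local minima. Each of them is a fixed point of AOS.

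\subsection{The Critical Dimension}

Fix $\Lambda>0$, and let $I$ be an ideal for which $E_I$ has a unique minimizer $w_I$. The ages in $[0,\Lambda]$ at which $I$ is optimal in (\ref{eq:hard}) at $w=w_I$ form a closed interval, possibly empty. We call its length $g_I$ the \emph{lifetime} of $I$. By the preceding paragraph,
\begin{equation}\label{eq:life}
\int_0^\Lambda\N(\lambda)\,d\lambda\le\sum_Ig_I.
\end{equation}

\begin{theorem}\label{thm:main}
Consider the hard regularizer.
\begin{enumerate}
\item[(a)] For every $d$, every data set, every order prior and every $\Lambda>0$,
\[
\sum_I(g_I/\Lambda)^{d/2}\le n\binom nd(16dn^2)^{d/2}.
\]
Consequently, $\frac1\Lambda\int_0^\Lambda\N(\lambda)\,d\lambda$ is at most $4n^3$ if $d=1$, and at most $16n^5$ if $d=2$.
\item[(b)] For every fixed $d\ge3$ and all large $m$, there are a data set with $O(m^8)$ samples and an order prior such that
\[
\N(\lambda)\ge2^m\qquad\text{for every }\lambda\in[2^{-m},2^m].
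\]
\end{enumerate}
\end{theorem}

The threshold can be understood as follows. Two ideals of equal size and lifetime $g$ must have minimizers about $\sqrt g$ apart, because each $E_I$ is flat to first order at its minimizer. There is therefore room for about $g^{-d/2}$ of them, and their total lifetime is about $g^{1-d/2}$. As $g\to0$, this stays bounded exactly when $d\le2$.

For (b), we place potential minima on a three-dimensional Cantor set. At a given age, those in a thin spherical shell become actual minima. As the age grows the shell expands, and new minima replace the ones that disappear.

\subsection{A Dichotomy for SP-regularizers}

We next fix the age and vary the regularizer. Besides the hard one, \cite{Meng} considers the linear, mixture, LOG and EXP regularizers. For $\ell>\lambda$, the last two have weights $v^*=(1+\alpha\lambda)/(1+\alpha\ell)$ and $v^*=e^{-\alpha(\ell-\lambda)}$, where $\alpha>0$ is fixed.

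\begin{theorem}\label{thm:reg}
Fix $\lambda$, and suppose that $v^*(\cdot,\lambda)$ is continuously differentiable outside a finite set. Let $\phi(t)=F_\lambda(t^2)$.
\begin{enumerate}
\item[(a)] If $\phi$ is convex, then $G_\lambda$ is convex for every $d$, data set and order prior.
\item[(b)] Otherwise, for all large $m$ there are a data set with $d=1$ and at most $2(m+1)^2$ samples, and an order prior, such that $\N(\lambda)\ge2^m$.
\item[(c)] For LOG or EXP and any $\Lambda>0$, the instance in (b) can be chosen to have the same $2^m$ wells at all ages in $(0,\Lambda]$.
\end{enumerate}
\end{theorem}

Case (a) includes $f=\lambda/v$, for which $\phi$ is Huber's loss. The five regularizers of~\cite{Meng} fall under (b), since their $\phi$ is even, non-constant and $o(|t|)$. Thus the averaging in Theorem~\ref{thm:main}(a) is necessary. By (c), its protection does not extend to all regularizers.

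\subsection{Correct Priors}

One might hope that only a wrong prior can do harm. The next result rules this out. It is the only place where we add a ridge term to the objective; the experiment in~\cite{Meng} also uses one.

\begin{theorem}\label{thm:true}
Take the hard regularizer, $d=1$ and $\lambda=1$. For every $m\ge2$ there are $\rho>0$, a data set with $2(m^2+m+1)$ samples and an order prior with these properties:
\begin{enumerate}
\item[(a)] Without the prior, $\rho w^2+G_1(w)$ has exactly one local minimum $w^\star$.
\item[(b)] The prior is correct at $w^\star$.
\item[(c)] With the prior, $w^\star$ is still the unique global minimum, but there are at least $2^m$ other strict local minima.
\end{enumerate}
\end{theorem}

The reason is that the prior constrains the weights and leaves the losses free. It can raise the objective only where the losses violate the order. This acts as a penalty on the unreasonable region, but the penalty can have many wells of its own.

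\subsection{Exact Minimization}

Without a prior, minimizing (\ref{eq:hard}) for $d=1$ only requires a scan of at most $2n+1$ intervals.

\begin{theorem}\label{thm:np}
Consider the hard regularizer with an order prior and rational input.
\begin{enumerate}
\item[(a)] Minimizing $G_\lambda$ is NP-hard, even for $d=1$ and $\lambda=1$.
\item[(b)] Fix $d$. Given $\Lambda>0$ and $\varepsilon\in(0,1)$, an algorithm running in time polynomial in the input size and $1/\varepsilon$ returns an exact global minimizer of $G_\lambda$, unless $\lambda\in[0,\Lambda]$ lies in one of at most $n$ intervals of total length at most $\varepsilon\Lambda$.
\end{enumerate}
\end{theorem}

Part (b) includes $d\ge3$. The global minimizer needs to change at most $n$ times as the age grows. It therefore usually has a long lifetime, and can be found by a coarse search however many short-lived minima surround it.

\section{The Group-partial-order Prior}

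The prior used in the experiment of~\cite{Meng} divides the samples into ranked groups, with $i\prec j$ whenever $i$ lies in an earlier group than $j$.

\begin{proposition}
Fix $d$ and take the hard regularizer. A group-partial-order prior with group sizes $n_1,\dots,n_k$ has $\N(\lambda)=O(n_1^d+\dots+n_k^d)$ at every age. Without a prior, the worst case is $\Theta(n^d)$.
\end{proposition}

\noindent\emph{Proof.} An ideal consists of all groups before some group $r$, together with a subset of group $r$. At a given $w$, we may take this subset to be the samples with $\ell_i(w)<\lambda$. It is then determined by the face containing $w$ in an arrangement of at most $2n_r$ hyperplanes, so there are $O(n_r^d)$ possibilities. Each ideal accounts for at most one strict local minimum. The case $k=1$ is the problem without a prior. For the lower bound, let $e_r$ be the coordinate vectors. The samples $(e_r,3j\sqrt\lambda)$, with $r\le d$ and $1\le j\le\lfloor n/d\rfloor$, give $\lfloor n/d\rfloor^d$ strict local minima. \hfill$\square$

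\medskip
Thus $k$ groups of equal size lower the worst-case count by a factor $\Omega(k^{d-1})$. For this prior, the expectation in~\cite{Meng} has a rigorous counterpart.

\section{Conclusion}

A general order prior can create far more local minima than SPL has without it. Under the hard regularizer this effect is confined to rare ages in dimensions one and two, and it can persist throughout the pace from dimension three on. Our examples are worst-case constructions with finely tuned data. They do not contradict the reported benefits of priors, and we do not claim that AOS is trapped from a typical initialization. The behavior of the linear and mixture regularizers on average over the age remains open, as do the best exponents in Theorem~\ref{thm:main}.

\section*{Appendix A: An Order That Reads Digits}

For integers $p\ge1$ and $m\ge2$, put $q=3p+1$, $M=q^m$ and $\theta_j=q^{j-1}$ for $1\le j\le m$. A \emph{digit} is one of the $p+1$ numbers $-p/2,-p/2+1,\dots,p/2$. Let $\mathcal C\subset[-M/6,M/6]$ be the set of sums $\sum_j\theta_js_j$ with digits $s_j$. We have
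\begin{equation}\label{eq:tail}
p\sum_{j<k}\theta_j<\theta_k/3.
\end{equation}
So two digit strings whose highest differing position is $k$ have sums at least $\frac23\theta_k$ apart. In particular, $|\mathcal C|=(p+1)^m$.

\begin{lemma}\label{lem:digit}
Fix $p$. There are a partial order $P_0$ on $n_0=2mp+m(m-1)p^2$ elements, rational affine costs $c_i(w)=a_iw+b_i$ and a constant $K$ with the following properties. The coefficients satisfy $\sum_ia_i=0$, $|a_i|\le M$ and $|b_i|=O(M^2)$. Put
\[
H_I(w)=w^2+K+\sum_{i\in I}c_i(w).
\]
Each $S\in\mathcal C$ has an ideal $I_S$ with $H_{I_S}(w)=(w-S)^2$, and every other ideal has $H_I(w)\ge1/18$ for all $w\in\R$.
\end{lemma}

\noindent\emph{Proof.} Take disjoint chains $A_1,\dots,A_m,B_1,\dots,B_m$ of $p$ elements each. For $j\ne k$ and each pair $(a,b)\in A_j\times B_k$, add a maximal element above $a$ and $b$ with cost $-\theta_j\theta_k$. An ideal $I$ defines digits and sums
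\[
s_j=|I\cap A_j|-\tfrac p2,\quad t_j=\tfrac p2-|I\cap B_j|,\quad S=\sum_j\theta_js_j,\quad T=\sum_j\theta_jt_j.
\]
Call $I$ \emph{full} if it contains every added element whose predecessors it contains. We choose the remaining costs so that every full ideal satisfies
\begin{align}
H_I(w)&=w^2-w(S+T)+\sum_{j\ne k}\theta_j\theta_ks_jt_k+\tfrac12\sum_j\theta_j^2(s_j^2+t_j^2)\label{eq:H1}\\
&=(w-S)(w-T)+\tfrac12\sum_j\theta_j^2(s_j-t_j)^2.\label{eq:H2}
\end{align}
The added elements contribute $-\sum_{j\ne k}\theta_j\theta_k(s_j+\frac p2)(\frac p2-t_k)$, which supplies all the mixed terms in (\ref{eq:H1}). Apart from $w^2$, what remains is a sum of functions of one digit each. Give each chain the successive differences of its function as costs. The slopes are then $-\theta_j$ on $A_j$ and $\theta_j$ on $B_j$, and the intercepts are $O(M^2)$. The empty ideal has $S+T=0$, so the leftover term $K$ does not depend on $w$.

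The full ideal with $s=t$ is $I_S$. If $s\ne t$, let $k$ be the highest differing position and $\zeta=\theta_k|s_k-t_k|\ge1$. By (\ref{eq:tail}), $|S-T|\le4\zeta/3$. Hence (\ref{eq:H2}) is at least
\[
-(S-T)^2/4+\zeta^2/2\ge\zeta^2/18\ge1/18.
\]
Finally, an ideal that is not full costs at least $1$ more than the full ideal with the same digits. \hfill$\square$

\section*{Appendix B: Proof of Theorem~\ref{thm:main}}

\subsection*{Part (a)}

Write $X_I$ for the matrix with rows $x_i^T$, $i\in I$. We consider only ideals with $g_I>0$.

\emph{1. Long lifetimes force separation.} Let $I\ne J$ have the same size, and put $r=|I\setminus J|=|J\setminus I|\ge1$. Let $[\lambda^-,\lambda^+]$ be the interval that defines $g_I$. Both $I\cup J$ and $I\cap J$ are ideals. At the point $w_I$, compare $I$ with the first at age $\lambda^+$ and with the second at age $\lambda^-$. This gives
\[
\sum_{i\in J\setminus I}\ell_i(w_I)\ge r\lambda^+,\qquad\sum_{i\in I\setminus J}\ell_i(w_I)\le r\lambda^-.
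\]
Hence $E_J(w_I)-E_I(w_I)\ge g_I$. Add the same inequality with $I$ and $J$ exchanged, and use $E_I(w)=E_I(w_I)+\|X_I(w-w_I)\|^2$. We obtain
\begin{equation}\label{eq:sep}
g_I+g_J\le\|X_I(w_I-w_J)\|^2+\|X_J(w_I-w_J)\|^2.
\end{equation}

\emph{2. A common norm.} Choose $B\subseteq I$ of size $d$ to maximize $|\det X_B|$. By Cramer's rule, each row of $X_I$ is a combination of the rows of $X_B$ with coefficients in $[-1,1]$. Therefore
\begin{equation}\label{eq:basis}
\|X_I\Delta\|^2\le nd\,\|X_B\Delta\|^2\qquad\text{for all }\Delta\in\R^d.
\end{equation}
Put $r_I=y_B-X_Bw_I\in\R^d$. Comparing $I$ with the empty ideal gives $\|r_I\|^2\le E_I(w_I)\le n\Lambda$.

\emph{3. Packing.} Divide the ideals into at most $n\binom nd$ classes according to $(|I|,B)$. Within a class, (\ref{eq:sep}) and (\ref{eq:basis}) give
\[
\|r_I-r_J\|^2\ge\frac{g_I+g_J}{2nd}.
\]
So the open balls with centers $r_I$ and radii $\sqrt{g_I/(4nd)}$ are disjoint. They all lie in the ball of radius $2\sqrt{n\Lambda}$ about the origin. Comparing volumes gives $\sum_I(g_I/\Lambda)^{d/2}\le(16dn^2)^{d/2}$ for each class, which proves the first claim. For $d\le2$ we have $g_I/\Lambda\le(g_I/\Lambda)^{d/2}$, so (\ref{eq:life}) gives the second.

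\subsection*{Part (b)}

A sample is \emph{isolated} if it is comparable with no other. It suffices to treat $d=3$, since each further coordinate $r$ can be fixed by an isolated sample $(e_r,0)$. Use Lemma~\ref{lem:digit} with $p=21$ and $q=64$. The set $\mathcal S=\mathcal C^3$ lies in the interior of the cube $Q=[-M/2,M/2]^3$, and
\[
|\mathcal S|=22^{3m}>2.5^mM^2.
\]

\emph{1. Many shells contain many points.} We use an energy argument like Kaufman's for projections~\cite{Kaufman}. For $z\in Q$ and an integer $0\le\nu<2M^2$, let shell $\nu$ be the set of $S\in\mathcal S$ with $\nu\le\|S-z\|^2<\nu+1$, and let $n_\nu$ be its size. The shells partition $\mathcal S$.

Choose $z$ uniformly in $Q$. For $S\ne S'$, the difference $\|S-z\|^2-\|S'-z\|^2$ is affine in $z$ with gradient $2(S'-S)$. So $S$ and $S'$ share a shell with probability at most $1/(M\|S-S'\|_\infty)$. Given $S$, at most $22^{3k}$ points $S'$ have highest differing digit position $k$, taken over all three coordinates. Thus
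\[
\sum_{S'\ne S}\frac1{\|S-S'\|_\infty}\le\frac32\sum_{k=1}^m\frac{22^{3k}}{64^{k-1}}=O(|\mathcal S|/M).
\]
We can therefore fix $z$ such that $\sum_\nu n_\nu^2\le|\mathcal S|+O(|\mathcal S|^2/M^2)=O(|\mathcal S|^2/M^2)$.

Call a shell \emph{heavy} if $n_\nu\ge|\mathcal S|/(4M^2)$. The heavy shells contain at least half of $\mathcal S$, so by Cauchy--Schwarz there are $\Omega(M^2)$ of them. For large $m$, each has at least $2^m$ points.

\emph{2. The age selects a shell.} For $r=1,2,3$, take a copy of $P_0$ with costs $c_i(w_r)$ and a copy of the reversed order with costs $-c_i(w_r)$. The ideals of the reversed order are the complements $P_0\setminus I$ of the ideals $I$. Since $\sum_ia_i=0$, such a complement has the same cost as $I$, up to a constant independent of $I$ and $w$. Let $P_1$ be the disjoint union of these six components, and write $c_e(w)$ for the cost of $e\in P_1$.

Put $\kappa=1/(20n_0)$ and $L=Cn_0M^2$, where $C$ is a large absolute constant. Complete the square:
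\[
c_e(w)+\kappa\|w-z\|^2+4L=L_e+\sum_{r=1}^3\kappa(w_r-z_{e,r})^2.
\]
Here $\|z_e-z\|\le10n_0M$. Hence the three squared terms are $O(n_0M^2)$ on $Q$, and $L_e=4L+O(n_0M^2)$. For large $C$, the squared terms are less than $L$ on $Q$, and $L_e>0$.

Each of the four terms on the right is the loss of a sample. Replace $e$ by a chain of these four samples, with the constant loss $L_e$ at the bottom. If $e\prec e'$, put the whole chain of $e$ below that of $e'$. Finally, add three isolated samples with losses $\frac{37}{20}(w_r+\frac3{37}z_r)^2$, which are also less than $L$ on $Q$. This data set has $24n_0+3=O(m^2)$ samples.

Let $\lambda\ge L$ and $w\in Q$. An optimal ideal contains the three isolated samples. If it contains the bottom of a chain, then it contains the whole chain, because the other three losses are below $\lambda$. So it corresponds to an ideal of $P_1$, in which $e$ costs
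\[
c_e(w)+\tau(w),\qquad\tau(w)=\kappa\|w-z\|^2+4L-4\lambda.
\]
Now let $\lambda$ lie in the interval $J_\nu=L+\frac\kappa4[\nu,\nu+1)$, and let $S$ lie in shell $\nu$. Then $|\tau(S)|<\kappa$. Within one component, this shift changes the difference between the costs of two ideals by less than $n_0\kappa=1/20$. By Lemma~\ref{lem:digit}, the ideal $I_{S_r}$ beats every other ideal of $P_0$ at $w_r=S_r$ by at least $1/18$. So at $w=S$, and hence near $S$, the unique optimum consists of the three ideals $I_{S_r}$ and their complements in the reversed copies. It has exactly $3n_0$ elements of $P_1$. Near $S$ we therefore have
\begin{align*}
G_\lambda(w)&=-4\langle S,w\rangle+\tfrac3{20}\|w-z\|^2+\tfrac{37}{20}\|w+\tfrac3{37}z\|^2+\const\\
&=2\|w-S\|^2+\const.
\end{align*}
Thus, if $\nu$ is heavy and $\lambda\in J_\nu$, the interior of $Q$ contains at least $2^m$ strict local minima.

\emph{3. Covering all ages.} The intervals $\log J_\nu$ with $\nu$ heavy are disjoint and lie in $[\log L,\log L+1]$. Each has length $\Theta(m^{-4}M^{-2})$. Let $Y$ be the union of their middle halves. Its measure is $\Omega(m^{-4})$.

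Choose a grid of $2^{O(m)}$ points in $[-m,m]$, with mesh less than a quarter of the shortest of these lengths. If $t$ is uniform in $[-m-\log L-1,\ m-\log L]$, then $Y+t$ contains a given grid point with probability $\Omega(m^{-5})$. By a union bound, some $O(m^6)$ translates $Y+t_k$ cover the grid. The corresponding translates of the whole intervals cover $[-m,m]$.

Multiplying all $x_i$ and $y_i$ by $e^{t_k/2}$ multiplies the losses, and the ages found in Step 2, by $e^{t_k}$. Make one such copy of the data for each $k$, with no order relations between copies. Translate copy $k$ in parameter space by $kR(1,1,1)$, where $R$ is large. On the translated cube of one copy, every sample with $x_i\ne0$ in another copy then has loss greater than $n2^m$, where $n$ is the total number of samples. For $\lambda\le2^m$ it belongs to no optimal ideal, so the other copies add only a constant to $G_\lambda$ on this cube. At every age in $[2^{-m},2^m]$, some copy thus supplies $2^m$ strict local minima. The total size is $O(m^8)$. \hfill$\square$

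\section*{Appendix C: Proof of Theorem~\ref{thm:reg}}

We omit the fixed age from the notation.

\subsection*{Part (a)}

Where it exists, $\phi'(t)=2tv^*(t^2)$ is non-decreasing, and it is positive for small $t>0$. Hence $v^*>0$ everywhere, with the choice $v^*(0)=1$. Put $\tilde f(v)=\sup_{\ell\ge0}(F(\ell)-v\ell)\le f(v)$. Then $v\ell+\tilde f(v)\ge F(\ell)$, with equality at $v=v^*(\ell)$. So the proof of Lemma~\ref{lem:iso} applies to $\tilde f$. With $\sigma_i=1/v_i$, it gives
\[
G(w)=\min_{\sigma\in\mathcal K,\ \sigma\ge1}\ \sum_i\Big(\frac{(y_i-x_i^Tw)^2}{\sigma_i}+\tilde f(1/\sigma_i)\Big).
\]
The first term is jointly convex in $(w,\sigma_i)$. If $\phi^*$ is the convex conjugate of $\phi$, then
\[
\tilde f(1/\sigma)=\sup_{t,\xi}\big(\xi t-\phi^*(\xi)-t^2/\sigma\big)=\sup_\xi\big(\sigma\xi^2/4-\phi^*(\xi)\big),
\]
which is convex in $\sigma$. Partial minimization over a convex set preserves convexity.

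\subsection*{Part (b)}

Given affine costs $c_i(w)$ and numbers $\ell_0,\delta>0$, take samples with losses
\begin{equation}\label{eq:lift}
\ell_i(w)=\ell_0\Big(1+\frac{\delta c_i(w)}{2\ell_0}\Big)^2=\ell_0+\delta c_i(w)+\frac{\delta^2c_i(w)^2}{4\ell_0}.
\end{equation}
The projection $\Pi$ preserves sums, commutes with adding constants, and is positively homogeneous and non-expansive. Hence $\Pi\ell=\ell_0+\delta\Pi c+O(\delta^2)$. All expansions below are for $\delta\to0$, uniformly for bounded $w$. In both of the following cases, $\sum_ic_i(w)$ is constant.

\emph{Case 1: $v^*$ has a jump of size $J>0$ at some $\ell_0>0$.} Then
\[
F(\ell_0+\zeta)=F(\ell_0)+v^*(\ell_0+)\zeta+J\min(\zeta,0)+o(\zeta).
\]
The proof of Lemma~\ref{lem:iso}, with $f=0$, shows that $\sum_i\min((\Pi c)_i,0)=\min_I\sum_{i\in I}c_i$. Use the order and costs of Lemma~\ref{lem:digit} with $p=1$. Add the isolated sample $(\sqrt{J\delta},0)$, which contributes $F(0)+J\delta w^2+o(\delta)$. By Lemma~\ref{lem:iso},
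\[
G(w)=\const+J\delta\min_IH_I(w)+o(\delta).
\]
Each point of $\mathcal C$ is a strict local minimum of $\min_IH_I$. So $G$ has $2^m$ disjoint wells for small $\delta$, with $m^2+m+1$ samples.

\emph{Case 2: $v^*$ is continuous.} Now $\phi$ is $C^1$ and not convex. So there is $t_0>0$ such that $F$ is $C^2$ near $\ell_0=t_0^2$ and
\[
\phi''(t_0)=2F'(\ell_0)+4\ell_0F''(\ell_0)<0.
\]
Since $F'\ge0$ everywhere, it follows that $F''(\ell_0)<0$ and then that $F'(\ell_0)>0$.

\emph{The order.} Let $\beta_j=\epsilon^j$, where $\epsilon>0$ is small in terms of $m$. Put
\[
A=\sum_{j=1}^m\beta_j^2,\qquad\eta=\beta_{m+1}^2,\qquad\pi_j=\beta_j\sum_{k=j+1}^m\beta_k+\sum_{k=j+1}^{m+1}\beta_k^2.
\]
The order has the following $2m^2+4m$ elements.
\begin{itemize}
\item For $j\le m$, two main elements $Z_j^+$ and $Z_j^-$, with costs $\beta_jw$ and $-\beta_jw$.
\item For each ordered pair $j\ne k$, one element above both $Z_j^+$ and $Z_k^-$ with cost $-\beta_j\beta_k$, and one below both with cost $\beta_j\beta_k$.
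\item For each $Z_j^\pm$, one element above it with cost $\pi_j$, and one below it with cost $-\pi_j$.
\end{itemize}

\emph{The projection.} To compute $\Pi c$, minimize $\frac12\|u-c\|^2$ over $\mathcal K$, first in the non-main coordinates. This leaves a convex function of the main coordinates. Let $u$ and $u'$ be the values at $Z_j^+$ and $Z_k^-$, and let $b=\beta_j\beta_k$. Their two shared elements take the values $\max(u,u',-b)$ and $\min(u,u',b)$. If $\min(|u|,|u'|)<b$, these elements contribute
\[
\tfrac12(u^2+u'^2)+b|u-u'|+b^2.
\]
The two private elements of $Z_j^+$ contribute $\frac12(|u|-\pi_j)_+^2$, and likewise for $Z_j^-$.

Fix $s\in\{-1,1\}^m$, put $w_s=\sum_j\beta_js_j$, and define $z_j=z_j(w)$ by
\begin{equation}\label{eq:z}
(m+1)z_j=\beta_j\Big(w-\sum_{k<j}\beta_ks_k\Big)+s_j\sum_{k=j+1}^{m+1}\beta_k^2.
\end{equation}
At $w=w_s$ we have $(m+1)z_j=s_j\epsilon^{2j}(1+O(\epsilon))$, while $\pi_j=O(\epsilon^{2j+1})$. So for small $\epsilon$ and $w$ near $w_s$,
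\[
s_jz_j>\pi_j,\qquad|z_k|<\min(|z_j|,\beta_j\beta_k)\quad(j<k).
\]
Give $Z_j^\pm$ the value $\pm z_j$. The reduced function is differentiable there, and its partial derivative at $Z_j^+$ is
\[
(z_j-\beta_jw)+\sum_{k\ne j}\big(z_j+\beta_j\beta_ks_{\min(j,k)}\big)+(z_j-s_j\pi_j).
\]
This vanishes by (\ref{eq:z}). The partial derivative at $Z_j^-$ is its negative. Hence these values are the main coordinates of $\Pi c$.

Summing (\ref{eq:z}) with weights $\beta_j$ gives $(m+1)\sum_j\beta_jz_j=Aw+\eta w_s$. The gradient of $\|\Pi c\|^2$ in $c$ is $2\Pi c$. Put
\[
\Psi(w)=\mu w^2-\|\Pi c(w)\|^2,\qquad\mu=\frac{2(A+\eta)}{m+1}.
\]
Near $w_s$ we obtain
\[
\Psi'(w)=2\mu w-4\sum_j\beta_jz_j=\frac{4\eta}{m+1}(w-w_s).
\]
So the $2^m$ distinct points $w_s$ are strict local minima of $\Psi$.

\emph{The data.} Use (\ref{eq:lift}), and add two isolated samples $(\delta\xi,\pm t_0)$. Since $\|c(w)\|^2=2Aw^2+\const$, Lemma~\ref{lem:iso} and Taylor's formula give
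\[
G(w)=\const+\delta^2\Big[\Big(\frac{F'(\ell_0)A}{2\ell_0}+\phi''(t_0)\xi^2\Big)w^2-\frac{|F''(\ell_0)|}2\|\Pi c(w)\|^2\Big]+o(\delta^2).
\]
We have $\mu\le4A/(m+1)$, so $F'(\ell_0)A/(2\ell_0)>\mu|F''(\ell_0)|/2$ for large $m$. As $\phi''(t_0)<0$, we can choose $\xi$ to make the bracket equal to $\frac12|F''(\ell_0)|\Psi(w)$. For small $\delta$, this gives $2^m$ disjoint wells with $2(m+1)^2$ samples.

\subsection*{Part (c)}

For LOG and EXP, $\phi''(t)<0$ whenever $t^2>\max(\lambda,1/\alpha)$. Apply Case 2 at age $\Lambda$, with $\ell_0>\max(\Lambda,1/\alpha)$. For small $\delta$, all losses exceed $\Lambda$ on an interval containing the wells, and so do their projections. For $\lambda\le\Lambda$, the restriction of $F_\lambda$ to $(\Lambda,\infty)$ is a positive multiple of $F_\Lambda$ plus a constant. By Lemma~\ref{lem:iso}, the wells persist at all these ages. \hfill$\square$

\section*{Appendix D: Proof of Theorem~\ref{thm:true}}

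Take Lemma~\ref{lem:digit} with $p=1$, so $n_0=m^2+m$, and replace $c_i(w)$ by $M^{-2}c_i(Mw)$. The slopes are now at most $1$ in absolute value, and $\Phi(w)=w^2+\min_I\sum_{i\in I}c_i(w)$ has $2^m$ strict local minima in $[-1,1]$.

Choose $r_i\in[0,1]$ strictly increasing along the order. Add a maximal element $i^+$ above each $i$, and a separate chain $D\prec D^+$. For a large $T$, assign the new costs
\begin{align*}
\hat c_i&=4w-2T+r_i,&\hat c_{i^+}&=c_i(w-T)-\hat c_i,\\
\hat c_D&=\tfrac T2\big(\tfrac65T-w\big),&\hat c_{D^+}&=\tfrac{3T}2\big(\tfrac45T-w\big).
\end{align*}
Use the losses $(1+\delta\hat c_e/2)^2$ and $\rho=\delta$, with $\delta$ small in terms of $T$.

\emph{With the prior.} For $|w-T|\le2$, all the costs $\hat c_{i^+}$ and $\hat c_{D^+}$ are negative. So is $\hat c_D+\hat c_{D^+}=\frac95T^2-2Tw$. An ideal of least cost therefore contains $D$ and $D^+$, and contains $i^+$ exactly when it contains $i$. On this interval, the objective divided by $\delta$ tends uniformly to $\Phi(w-T)+\frac45T^2$. This gives $2^m$ disjoint wells. The argument after (\ref{eq:hard}) is unaffected by the ridge term, so each contains a strict local minimum.

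\emph{Without the prior.} The objective divided by $\delta$ is
\[
w^2+\sum_e\min\big(0,\ \hat c_e+\delta\hat c_e^{\,2}/4\big).
\]
Term $e$ is nonzero exactly when $-4/\delta<\hat c_e<0$, and its Lipschitz constant is at most the absolute slope of $\hat c_e$. Hence all local minima lie in a bounded interval $W$ independent of $\delta$. For small $\delta$ and $w\in W$, term $e$ is nonzero exactly when $\hat c_e<0$.

For $w\le T/4$, the negative costs are precisely the $\hat c_i$. On this part of $W$ the objective is a convex parabola, whose vertex $w^\star$ tends to $-2n_0$ as $\delta\to0$. For $w\ge T/4$, the term $w^2$ together with the terms of $D$ and $D^+$ has slope at least $T/10$, as one checks on the three intervals separated by $\frac45T$ and $\frac65T$. The other terms have total slope at least $-9n_0$. So the objective is strictly increasing there, and $w^\star$ is its only local minimum.

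\emph{Correctness.} At $w^\star$, the $\hat c_i$ are negative and strictly increasing along the order, the $\hat c_{i^+}$ are positive, and $\hat c_D<\hat c_{D^+}$. For small $\delta$ the losses are ordered as the costs are, so the prior is correct at $w^\star$. The prior therefore leaves the value at $w^\star$ unchanged. It lowers no other value, so $w^\star$ remains the unique global minimum. \hfill$\square$

\section*{Appendix E: Proof of Theorem~\ref{thm:np}}

\emph{Part (a).} We reduce from unweighted maximum cut, which is NP-hard~\cite{GJS}. Let $\mathcal E$ be the edge set of a graph on $\{1,\dots,m\}$. Take $p=1$ in Lemma~\ref{lem:digit}, so the digits are $\pm\frac12$. For each edge $jk$ with $j<k$, replace the coefficient $\theta_j\theta_k$ by $\theta_j\theta_k+\eta$, both in (\ref{eq:H1}) and in the cost of the added element, where $\eta=1/(10m^2)$. This adds $\eta\sum_{jk\in\mathcal E}s_jt_k$ to $H_I$ for each full ideal, a change of at most $1/80$. So the ideals other than the $I_S$ still have $H_I>0$. The maximum cut size $\chi$ is at least $|\mathcal E|/2$, and thus
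\[
\min_{I,w}H_I(w)=\tfrac\eta4(|\mathcal E|-2\chi).
\]

Take the losses $(1+\delta c_i/2)^2$ and $n_0$ isolated samples $(\xi,0)$, where $\delta=n_0\xi^2$. Then
\[
G_1(w)=\min(\delta w^2-n_0,0)+g(w),\qquad g=\delta\min_I\sum_{i\in I}\big(c_i+\delta c_i^2/4\big)\in[-n_0,0].
\]
Since $G_1(0)\le-n_0\le\min g$, we have $\min G_1=\min_w(\delta w^2-n_0+g(w))$. Hence $K+(\min G_1+n_0)/\delta$ differs from $\min_{I,w}H_I(w)$ by at most $\frac\delta4\max_{|w|\le M}\|c(w)\|^2$. A rational $\xi$ with $O(m)$ bits makes this less than $\eta/4$, so $\min G_1$ determines $\chi$.

\emph{Part (b).} Let $\gamma_k$ be the least value of $E_I(w)$ over all $w$ and all ideals of size $k$. The optimal value $V(\lambda)=\min_k(\gamma_k-k\lambda)$ has at most $n$ kinks on $\R$. Put $\sigma=\varepsilon\Lambda/(2n)$, and exclude the ages within $\sigma$ of a kink. At any other age, let $(I,w_I)$ be a globally optimal pair. The size $|I|$ is also optimal at $\lambda\pm\sigma$. So every ideal of a different size has value at least $V(\lambda)+\sigma$ in (\ref{eq:hard}), at every $w$.

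Suppose that $E_I(w)<E_I(w_I)+\sigma$. We claim that $I$ is the only optimal ideal at $w$. Another optimal ideal $J$ would, like $I$, have value less than $V(\lambda)+\sigma$ at $w$, and so $|J|=|I|$. Then $I\cup J$ and $I\cap J$ both have sizes different from $|I|$, and values at least $V(\lambda)+\sigma$. But their values have the same sum as those of $I$ and $J$, a contradiction.

The algorithm runs over all sets $B$ of at most $d$ samples with linearly independent $x_i$, including the empty set. For each $B$, it runs over all $r$ in a rational grid covering $[-\sqrt{n\Lambda},\sqrt{n\Lambda}]^{|B|}$, with mesh $h$ such that $\sigma/4\le nd^2h^2<\sigma$. This gives $(n/\varepsilon)^{O(d)}$ pairs. For each pair, it picks $w$ with $y_B-X_Bw=r$, finds an optimal ideal at $w$ by a minimum cut~\cite{Picard}, and refits that ideal by least squares. It returns the best fit.

Let $B$ be a basis of maximum volume among the rows of $X_I$. Then (\ref{eq:basis}) holds, by Cramer's rule in the row space, and $\|y_B-X_Bw_I\|^2\le n\Lambda$. So some grid point gives $E_I(w)-E_I(w_I)\le nd^2h^2<\sigma$, and the algorithm finds $I$. \hfill$\square$

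\end{document}
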